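\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Note on the Exact Rate of Convergence to Quasi-Stationarity for the Shiryaev Martingale and Other Absorbed Diffusions on a Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polunchenko, Mart\'inez and San Mart\'in found the limiting law of the Shiryaev martingale conditioned to stay above a level $A>0$. We find the next term in closed form. For a fixed starting point, the total variation distance to the limit is asymptotic to $3\kappa_A/(2t)$ above the critical level $A^*\approx1.266$ and to $\kappa_A/(2t)$ at it, with $\kappa_A$ explicit. Below $A^*$ it has order $t^{-3/2}e^{-(1/8-\lambda_A)t}$, where $\lambda_A$ is the killing rate, for all starting points but at most one. One formula, locally uniform in $A$, joins the three regimes. We also obtain the leading correction term, with or without a spectral gap, for every regular diffusion on a half-line that is killed only at the left endpoint, reaches it almost surely, and has a quasi-stationary distribution. There the initial law is subject to a moment condition, for which a finite mean in natural scale is enough.
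\end{abstract}

\section{Introduction and problem formulation}\label{sec:intro}

The Shiryaev martingale is the diffusion $(X_t)_{t\ge0}$ that solves
\begin{equation}\label{eq:sde}
dX_t=dt+X_t\,dB_t,
\end{equation}
where $(B_t)_{t\ge0}$ is standard Brownian motion. Under the name of the Shiryaev--Roberts statistic it is a basic tool of quickest change-point detection~\cite{Shiryaev}. Close relatives of it occur in the physics of disordered media and in the pricing of Asian options; see, e.g.,~\cite{MC,Linetsky}.

Fix $A>0$, let $X_0$ have a law $\mu$ on $(A,+\infty)$, and put
\[
S_A\triangleq\inf\{t\ge0\colon X_t=A\},\qquad
\mu_t\triangleq\Pr_\mu(X_t\in\cdot\mid S_A>t).
\]
When $\mu$ is a point mass, $\mu_t$ converges to a quasi-stationary distribution $\nu$, the Yaglom limit. Polunchenko, Mart\'inez and San Mart\'in~\cite[Theorems~3.2 and~3.3]{PMS} expressed $\nu$ through Whittaker functions, which solved a problem from~\cite[Section~7.8.2]{CMS}. Their answer changes form at $A^*\approx1.265857361$: the killing rate $\lambda_A$ is less than $1/8$ for $A<A^*$ and equals $1/8$ for $A\ge A^*$. Their theorems do not say how well $\nu$ approximates $\mu_t$. Our problem is to find the exact asymptotics of $\mu_t-\nu$ in total variation, both for~\eqref{eq:sde} and for a general absorbed diffusion.

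The existence of the Yaglom limit of a one-dimensional diffusion is well understood; see, e.g.,~\cite{Mandl,CMS,KS,HK}. The general results on the rate that we know of concern exponential convergence. See~\cite{CV} for criteria, and~\cite[Section~5]{Cattiaux} for the leading correction when the spectrum is discrete. Without a spectral gap, which is the situation for $A\ge A^*$, the closest results concern processes with independent increments. For Brownian motion with drift $-a<0$ and a fixed starting point, Polak and Rolski~\cite{PR} showed that the distance to the limit is asymptotic to $c/t$. O\c{c}afrain~\cite{Ocafrain} proved upper and lower bounds of order $1/t$, in several metrics, when $\int x^3e^{ax}\mu(dx)<+\infty$. Palmowski and Vlasiou~\cite{PV} found a correction of order $1/t$ for L\'evy-driven queues.

In Section~\ref{sec:general} we solve the problem for every regular diffusion on $(A,+\infty)$ that is killed only at $A$, reaches $A$ almost surely, and has a quasi-stationary distribution. The law $\mu$ has to satisfy the moment condition~\eqref{eq:adm}. If there is no spectral gap, the answer is
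\[
\mu_t-\nu=\eps(t)\left\{\frac{\partial\nu_\lambda}{\partial\lambda}\bigg|_{\lambda=\lambda_0}+o(1)\right\},
\]
where $\nu_\lambda$ is the quasi-stationary distribution with killing rate $\lambda$, $\nu=\nu_{\lambda_0}$, and $\eps(t)$ is given in terms of the spectral measure by~\eqref{eq:Z}. No regularity of the coefficients or of the spectral measure is assumed, and the expansion continues to all orders. It follows that the distance to $\nu$ is integrable in time exactly when the process is $\lambda_0$-positive. It also follows that the rate $1/t$ is not universal: smooth diffusions realize every rate $t^{-p}$ with $p>0$, as well as arbitrarily slow rates.

In Section~\ref{sec:shiryaev} we return to~\eqref{eq:sde}. For $X_0=x$ we prove that
\[
\mu_t=\nu+\frac{H(\beta_A\sqrt t)}{t}\,\bigl\{C_A(x)\,\Delta_A+O(1/t)\bigr\}
\]
locally uniformly in $0<A<x$. The function $H$, the constant $C_A(x)$ and the signed measure $\Delta_A$ are explicit, and $\beta_A$ is a root of a Whittaker function that changes sign at $A^*$. The first term on the right is the result of~\cite{PMS}. The second gives the three rates in the abstract and describes the passage between them, which takes place when $A-A^*$ is of order $t^{-1/2}$.

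\section{Preliminaries}\label{sec:prelim}

Until Section~\ref{sec:shiryaev}, $X$ is any regular diffusion on $(A,+\infty)$ that is killed at $A$ and nowhere else. It has scale function $s$, speed measure $m$, and generator $\G=\frac{d}{dm}\frac{d}{ds}$. Let $\Sigma$ be the spectrum of $-\G$ in $L^2(m)$. Our standing assumption is
\begin{equation}\label{eq:H}
s(A)=0,\qquad \int_{(A,A+1]}s\,dm<+\infty,\qquad s(+\infty)=+\infty,\qquad \lambda_0\triangleq\min\Sigma>0.
\end{equation}
The first three conditions say that $A$ is a regular or exit boundary and is reached almost surely. Given these, the fourth is equivalent to the existence of a quasi-stationary distribution; see~\cite[Chapter~6]{CMS} and~\cite[Section~2.2]{Yamato}.

For a finite signed measure $\eta$ we write $\|\eta\|\triangleq\frac12|\eta|((A,+\infty))$, so that $\|\mu_t-\nu\|$ is the total variation distance. Error terms in identities between measures refer to this norm. The norm of $L^p(m)$ is $\|\cdot\|_p$, and $z_\pm\triangleq\max(\pm z,0)$. The right derivative of $f$ with respect to $s$ is $f^+$. Thus $\G f=-\lambda f$ means that $f^+(y)-f^+(x)=-\lambda\int_{(x,y]}f\,dm$.

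For $\lambda\in\mathbb C$, let $\psi_\lambda$ solve $\G\psi_\lambda=-\lambda\psi_\lambda$ with $\psi_\lambda(A)=0$ and $\psi_\lambda^+(A)=1$. It is entire in $\lambda$, and Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
|\psi_\lambda(x)|\le s(x)\exp\Bigl(|\lambda|\int_{(A,x]}s\,dm\Bigr).
\end{equation}

We use the classical eigenfunction expansion; see~\cite[Section~4.11]{IM}, \cite{Kotani} and~\cite[Section~2.3]{Yamato}. There is a locally finite measure $\sigma$ with support $\Sigma$ such that $f\mapsto\int f\psi_\lambda\,dm$ extends from compactly supported $f$ to a unitary map of $L^2(m)$ onto $L^2(\sigma)$. This transform turns $-\G$ into multiplication by $\lambda$. The killed semigroup $P_t$ has a density with respect to $m$, and
\begin{equation}\label{eq:spectral}
p_t(x,y)=\int e^{-\lambda t}\psi_\lambda(x)\psi_\lambda(y)\,\sigma(d\lambda),
\qquad
\int_0^{+\infty}p_t(x,y)\,dt=s(x\wedge y).
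\end{equation}
The transforms of $p_t(x,\cdot)$ and $s(x\wedge\cdot)$ are $e^{-\lambda t}\psi_\lambda(x)$ and $\psi_\lambda(x)/\lambda$. Since $p_t(x,x)$ decreases in $t$, we also have
\begin{equation}\label{eq:p1}
\|p_1(x,\cdot)\|_2^2=p_2(x,x)\le s(x).
\end{equation}

Put $\lambda_1\triangleq\inf(\Sigma\setminus\{\lambda_0\})$. This is a point of $\Sigma$, and there is a spectral gap exactly when $\lambda_1>\lambda_0$. By Sturm's oscillation argument, $\psi_{\lambda_1}$ has at most one zero in $(A,+\infty)$. Indeed, suppose that $x_1<x_2$ were zeros. Some nonzero combination of the restrictions of $\psi_{\lambda_1}$ to $(A,x_1)$ and $(x_1,x_2)$ would be orthogonal to the eigenspace of $\lambda_0$, which has dimension at most one. Its spectral measure would be carried by $[\lambda_1,+\infty)$ and its Rayleigh quotient would be $\lambda_1$. It would therefore be an eigenfunction that vanishes beyond $x_2$, which is impossible. The same argument with one zero shows that $\psi_{\lambda_0}>0$ on $(A,+\infty)$.

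Finally, let $\lambda>0$ and let $u\ge0$ solve $\G u=-\lambda u$ on $[y,+\infty)$. Then $u$ is a nonnegative concave function of $s$, and $s(+\infty)=+\infty$. Hence
\begin{equation}\label{eq:concave}
u^+\ge0\qquad\text{and}\qquad\lambda\int_{(y,+\infty)}u\,dm\le u^+(y).
\end{equation}
Taking $u=\psi_{\lambda_0}$ shows that $m([y,+\infty))<+\infty$ for every $y>A$.

\section{The convergence rate formulae}\label{sec:general}

The plan is to write $\mu_t$, up to a negligible error, as a superposition of the measures
\[
\nu_\lambda(dy)\triangleq\lambda\,\psi_\lambda(y)\,m(dy),\qquad \nu\triangleq\nu_{\lambda_0}.
\]
Localizing~\eqref{eq:spectral} at the bottom of the spectrum is an idea of Mandl~\cite{Mandl}; see also~\cite{KS}. It controls $\mu_t$ on compact sets. For a rate in total variation we need $\nu_\lambda$ to have finite variation, and to be smooth in $\lambda$, past $\lambda_0$, where $\psi_\lambda$ changes sign. We prove this first, on the disc
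\[
U\triangleq\{\lambda\in\mathbb C\colon|\lambda-\lambda_1|<\lambda_1\},
\]
which contains $[\lambda_0,2\lambda_1)$.

Choose $B>A$ and a sign so that $h\triangleq\pm\psi_{\lambda_1}$ is positive on $[B,+\infty)$. For $B\le y\le x$ let
\[
c(x,y)\triangleq h(x)h(y)\int_y^x\frac{ds}{h^2}\ge0,
\qquad
Kf(x)\triangleq\int_{(B,x]}c(x,y)f(y)\,m(dy).
\]
The function $c(\cdot,y)$ solves $\G u=-\lambda_1u$ with $u(y)=0$ and $u^+(y)=1$. By~\eqref{eq:concave}, both $h$ and $c(\cdot,B)$ belong to $L^1((B,+\infty),m)$, and $\int_{(y,+\infty)}c(x,y)\,m(dx)\le1/\lambda_1$. So $K$ has norm at most $1/\lambda_1$ on that space. Variation of constants gives
\begin{equation}\label{eq:volterra}
\psi_\lambda=v_\lambda+(\lambda_1-\lambda)K\psi_\lambda\quad\text{on }[B,+\infty),
\end{equation}
where $v_\lambda$ is the combination of $h$ and $c(\cdot,B)$ with the same Cauchy data at $B$ as $\psi_\lambda$. Its two coefficients are entire in $\lambda$. Solving this Volterra equation by iteration, we get
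\begin{equation}\label{eq:neumann}
\psi_\lambda=\sum_{n\ge0}(\lambda_1-\lambda)^nK^nv_\lambda,
\end{equation}
and the series converges in $L^1((B,+\infty),m)$, locally uniformly in $\lambda\in U$. On $(A,B]$ we have the bound~\eqref{eq:gronwall}. This proves the first assertion of the following lemma.

\begin{lemma}\label{lem:analytic}
Under~\eqref{eq:H}, the map $\lambda\mapsto\psi_\lambda$ is analytic from $U$ to $L^1(m)$. Moreover, $|\psi_\lambda|\le Cs$ with $C$ locally bounded in $\lambda\in U$, and $\nu_\lambda$ has total mass one for every $\lambda\in\Sigma\cap U$.
\end{lemma}

\begin{proof}
For the bound, put $v\triangleq h+c(\cdot,B)$ and $\ell\triangleq v(B)+v^+(B)(s-s(B))$, which is positive on $[B,+\infty)$. Since $\G\ell=0$, variation of constants gives $\ell=v+\lambda_1K\ell$. Hence $v\le\ell$ and $K\ell\le\ell/\lambda_1$. As $|v_\lambda|\le Cv$, the series~\eqref{eq:neumann} is bounded by a multiple of $\ell$, and so by a multiple of $s$. On $(A,B]$ we again use~\eqref{eq:gronwall}.

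For the mass, fix $x>A$. The formula for the transform of the bounded function $s(x\wedge\cdot)$ gives
\[
\int s(x\wedge y)\,\psi_\lambda(y)\,m(dy)=\psi_\lambda(x)/\lambda
\]
for $\sigma$-almost every $\lambda\in U$. Both sides are continuous, so this holds on all of $\Sigma\cap U$. Divide by $s(x)$, let $x\downarrow A$, and use dominated convergence.
\end{proof}

We turn to the initial law. Write $\Sigma_\Lambda\triangleq\Sigma\cap[\lambda_0,\Lambda]$. Call a probability measure $\mu$ on $(A,+\infty)$ \emph{admissible} if, for some $\Lambda\in(\lambda_1,2\lambda_1)$,
\begin{equation}\label{eq:adm}
\int\Bigl(\sqrt{s(x)}+\sup_{\lambda\in\Sigma_\Lambda}|\psi_\lambda(x)|\Bigr)\mu(dx)<+\infty.
\end{equation}
By Lemma~\ref{lem:analytic}, every $\mu$ with $\int s\,d\mu<+\infty$ is admissible. Under~\eqref{eq:adm}, the function $\hat\mu(\lambda)\triangleq\int\psi_\lambda\,d\mu$ is continuous on $\Sigma_\Lambda$, and $\hat\mu(\lambda_0)>0$.

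By~\eqref{eq:p1}, the density $p^\mu_t\triangleq\int p_t(x,\cdot)\,\mu(dx)$ satisfies $\|p_1^\mu\|_2\le\int\sqrt s\,d\mu$. Let $r_1$ be the spectral projection of $p_1^\mu$ on $(\Lambda,+\infty)$, and let $r_t\triangleq P_{t-1}r_1$. Then, for $t\ge1$,
\begin{equation}\label{eq:split}
p_t^\mu=\int_{\Sigma_\Lambda}e^{-\lambda t}\hat\mu(\lambda)\,\psi_\lambda\,\sigma(d\lambda)+r_t,
\qquad
\|r_t\|_2\le e^{-\Lambda(t-1)}\int\sqrt s\,d\mu.
\end{equation}

\begin{lemma}\label{lem:rep}
Under~\eqref{eq:H} and~\eqref{eq:adm}, as $t\to+\infty$,
\begin{equation}\label{eq:rep}
\Pr_\mu(X_t\in\cdot\,,\,S_A>t)=\int_{\Sigma_\Lambda}e^{-\lambda t}\,\frac{\hat\mu(\lambda)}{\lambda}\,\nu_\lambda\,\sigma(d\lambda)+O(e^{-\Lambda t}).
\end{equation}
\end{lemma}

\begin{proof}
We must show that $\|r_t\|_1=O(e^{-\Lambda t})$. If $A$ is a regular boundary, then $m$ is finite and
\begin{equation}\label{eq:CS}
\|r_t\|_1\le m((A,+\infty))^{1/2}\,\|r_t\|_2.
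\end{equation}

If $A$ is an exit boundary, this argument still works on $[B,+\infty)$ for any $B>A$. Take $B$ so close to $A$ that $\theta\triangleq\int_{(A,B)}s\,dm<1/\Lambda$, and let $\tau$ be the exit time from $(A,B)$. For $y\in(A,B)$ we have $\EV_y\tau\le\theta$. Kac's moment formula gives $\EV_y\tau^n\le n!\,\theta^n$, so $\EV_ye^{\Lambda\tau}\le(1-\Lambda\theta)^{-1}$. By the strong Markov property,
\[
r_{2+t}(y)=\EV_y[r_2(X_t);\,t<\tau]+\EV_y[r_{2+t-\tau}(B);\,\tau\le t,\,X_\tau=B].
\]
Here $r_2\in L^1(m)$, by~\eqref{eq:split} and Lemma~\ref{lem:analytic}. The process killed at $\tau$ is symmetric with respect to $m$, so the first term has $L^1$ norm at most $\|r_2\|_1\sup_y\Pr_y(\tau>t)=O(e^{-\Lambda t})$. For $u\ge2$, \eqref{eq:p1} gives $|r_u(B)|\le\sqrt{s(B)}\,\|r_{u-1}\|_2\le Ce^{-\Lambda u}$. By optional stopping, the second term is therefore bounded in absolute value by
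\[
Ce^{-\Lambda t}\,\EV_y[e^{\Lambda\tau};\,X_\tau=B]=Ce^{-\Lambda t}\,\psi_\Lambda(y)/\psi_\Lambda(B),
\]
and $\psi_\Lambda$ is integrable.
\end{proof}

The rate can now be read off. For $n\ge0$ define
\begin{equation}\label{eq:Z}
Z_n(t)\triangleq\int_{\Sigma_\Lambda}(\lambda-\lambda_0)^ne^{-\lambda t}\,\frac{\sigma(d\lambda)}{\lambda},
\qquad
\eps_n(t)\triangleq\frac{Z_n(t)}{Z_0(t)},
\qquad
\eps(t)\triangleq\eps_1(t).
\end{equation}
Let $Z_n(t;g)$ denote the same integral with an extra factor $g(\lambda)$. The leftmost point $l_n$ of the support of $(\lambda-\lambda_0)^n\sigma(d\lambda)$ is $\lambda_0$ for $n=0$ and $\lambda_1$ for $n\ge1$. For each $\delta>0$ we have $Z_n(t)\ge c_{n,\delta}\,e^{-(l_n+\delta)t}$ with $c_{n,\delta}>0$, whereas the range $\lambda\ge l_n+2\delta$ contributes $O(e^{-(l_n+2\delta)t})$. Hence, for any continuous function $g$ from $\Sigma_\Lambda$ to a Banach space,
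\begin{equation}\label{eq:laplace}
Z_n(t;g)=Z_n(t)\{g(l_n)+o(1)\},\qquad e^{-\Lambda t}=o(Z_n(t)).
\end{equation}
In particular, $\eps(t)\to0$. A change of $\Lambda$ multiplies $\eps_n(t)$ by $1+o(1)$ only.

By Lemma~\ref{lem:analytic}, the difference quotient
\begin{equation}\label{eq:Delta}
\Delta(\lambda)\triangleq\frac{\nu_\lambda-\nu}{\lambda-\lambda_0},
\qquad
\Delta(\lambda_0)\triangleq\frac{\partial\nu_\lambda}{\partial\lambda}\bigg|_{\lambda=\lambda_0},
\end{equation}
is analytic on $U$. Taking total masses in~\eqref{eq:rep} gives
\begin{equation}\label{eq:surv}
\Pr_\mu(S_A>t)=Z_0(t;\hat\mu)+O(e^{-\Lambda t}).
\end{equation}
Subtract $\Pr_\mu(S_A>t)\,\nu$ from~\eqref{eq:rep} and divide by~\eqref{eq:surv}. The result is
\begin{equation}\label{eq:ratio}
\mu_t-\nu=\frac{Z_1(t;\hat\mu\Delta)+O(e^{-\Lambda t})}{Z_0(t;\hat\mu)+O(e^{-\Lambda t})}.
\end{equation}
Together with~\eqref{eq:laplace}, this proves our first theorem.

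\begin{theorem}\label{thm:general}
For every diffusion satisfying~\eqref{eq:H} and every admissible $\mu$,
\[
\mu_t=\nu+\eps(t)\left\{\frac{\hat\mu(\lambda_1)}{\hat\mu(\lambda_0)}\,\Delta(\lambda_1)+o(1)\right\}
\quad\text{as }t\to+\infty,
\]
in total variation, with $\eps$ given by~\eqref{eq:Z} and $\Delta$ by~\eqref{eq:Delta}.
\end{theorem}

If $\lambda_1>\lambda_0$, then $\Delta(\lambda_1)\ne0$, because its density with respect to $m$ is asymptotic to $s$ at $A$. For $\mu=\delta_x$ the exact order of $\|\mu_t-\nu\|$ is then $\eps(t)$ unless $\psi_{\lambda_1}(x)=0$, which happens for at most one $x$. If $\lambda_1=\lambda_0$, the initial law drops out of the leading term, and more can be said.

\begin{theorem}\label{thm:gapless}
Assume~\eqref{eq:H} and $\lambda_1=\lambda_0$, and let $\mu$ be admissible. Put
\[
w(x)\triangleq\int_A^x\frac{ds(y)}{\psi_{\lambda_0}^2(y)}\int_{(A,y]}\psi_{\lambda_0}^2\,dm,
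\qquad
\kappa\triangleq\int\Bigl(\frac1{\lambda_0}-w\Bigr)_+d\nu.
\]
Then $\Delta(\lambda_0)=(1/\lambda_0-w)\,\nu$, and
\begin{equation}\label{eq:kappa}
\|\mu_t-\nu\|\sim\sup_y\bigl|(\mu_t-\nu)((A,y])\bigr|\sim\kappa\,\eps(t),
\qquad
\frac1{e\lambda_0}\le\kappa<\frac1{\lambda_0}.
\end{equation}
Moreover, $\eps_{n+1}(t)=o(\eps_n(t))$ for all $n$, and for every $N\ge0$,
\begin{equation}\label{eq:full}
\mu_t=\sum_{n=0}^N\frac{a_n(t)}{n!}\,\frac{\partial^n\nu_\lambda}{\partial\lambda^n}\bigg|_{\lambda=\lambda_0}+O(\eps_{N+1}(t)),
\qquad
a_n(t)\triangleq\frac{Z_n(t;\hat\mu)}{Z_0(t;\hat\mu)}\sim\eps_n(t).
\end{equation}
\end{theorem}

\begin{proof}
Here $l_n=\lambda_0$ for all $n$. So~\eqref{eq:laplace}, with $g=\lambda-\lambda_0$ and with $g=\hat\mu$, gives $\eps_{n+1}=o(\eps_n)$ and $a_n\sim\eps_n$. To get~\eqref{eq:full}, insert the Taylor expansion of $\nu_\lambda$ at $\lambda_0$ in~\eqref{eq:rep} and divide by~\eqref{eq:surv}.

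Lagrange's identity reads
\[
(\psi_\lambda^+\psi_{\lambda_0}-\psi_\lambda\psi_{\lambda_0}^+)(y)=-(\lambda-\lambda_0)\int_{(A,y]}\psi_\lambda\psi_{\lambda_0}\,dm.
\]
Divide it by $\psi_{\lambda_0}^2(y)$ and integrate with respect to $s$, noting that $\psi_\lambda/\psi_{\lambda_0}\to1$ at $A$. Letting $\lambda\to\lambda_0$ gives $\partial_\lambda\psi_\lambda|_{\lambda_0}=-w\psi_{\lambda_0}$, and hence the formula for $\Delta(\lambda_0)$. Since $\Sigma$ accumulates at $\lambda_0$, Lemma~\ref{lem:analytic} shows that $\Delta(\lambda_0)$ has total mass zero. Since $w$ is increasing, its density changes sign only once. Thus $\|\Delta(\lambda_0)\|=\sup_y|\Delta(\lambda_0)((A,y])|=\kappa$, and Theorem~\ref{thm:general} gives the equivalences in~\eqref{eq:kappa}.

The upper bound on $\kappa$ holds because $w>0$. For the lower bound, fix $u>0$ and let $f(y)\triangleq\Pr_y(S_A>u)\in[0,1]$. By~\eqref{eq:surv} and~\eqref{eq:laplace},
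\[
\int f\,d\mu_t=\frac{\Pr_\mu(S_A>t+u)}{\Pr_\mu(S_A>t)}=e^{-\lambda_0u}-\eps(t)\bigl\{ue^{-\lambda_0u}+o(1)\bigr\}.
\]
Therefore $\int f\,d\nu=e^{-\lambda_0u}$ and $\kappa\ge ue^{-\lambda_0u}$. Take $u=1/\lambda_0$.
\end{proof}

As an illustration, take Brownian motion with drift $-a<0$, killed at $0$. With $\lambda=(a^2+k^2)/2$ we have $\psi_\lambda(x)=e^{ax}\sin(kx)/k$ and $\sigma(d\lambda)=k^2dk/\pi$. So $\eps(t)\sim3/(2t)$, $w(x)=x^2/3$, and $\nu(dx)=a^2xe^{-ax}dx$. Theorem~\ref{thm:gapless} gives
\[
t\,\|\mu_t-\nu\|\to(9+3\sqrt6)\,e^{-\sqrt6}/a^2
\qquad\text{whenever}\quad\int xe^{ax}\mu(dx)<+\infty.
\]
In total variation, this turns the two-sided bound of~\cite{Ocafrain} into a limit and lowers the power $x^3$ in its hypothesis to $x$.

The rate also reflects the classification of killed diffusions studied in~\cite{MS}. Recall that $X$ is $\lambda_0$-positive if $e^{\lambda_0t}p_t(x,x)$ has a positive limit. It is $\lambda_0$-transient if this function is integrable at $+\infty$, and $\lambda_0$-recurrent otherwise.

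\begin{corollary}\label{cor:class}
Assume~\eqref{eq:H}, and let $\mu$ be admissible. Then $X$ is $\lambda_0$-positive if and only if $\int_0^{+\infty}\|\mu_t-\nu\|\,dt<+\infty$. If $X$ is not $\lambda_0$-positive, then for every $x>A$,
\[
\int_0^t\|\mu_u-\nu\|\,du\sim-\kappa\log\bigl(e^{\lambda_0t}p_t(x,x)\bigr).
\]
In that case $X$ is $\lambda_0$-transient if $\liminf t\|\mu_t-\nu\|>\kappa$, and $\lambda_0$-recurrent if $\limsup t\|\mu_t-\nu\|<\kappa$.
\end{corollary}

\begin{proof}
By~\eqref{eq:spectral} and~\eqref{eq:laplace}, $p_t(x,x)\sim\lambda_0\psi_{\lambda_0}^2(x)Z_0(t)$. The function $e^{\lambda_0t}Z_0(t)$ decreases to $\sigma(\{\lambda_0\})/\lambda_0$, and its logarithmic derivative is $-\eps(t)$. So $\lambda_0$-positivity is equivalent to $\sigma(\{\lambda_0\})>0$ and to the integrability of $\eps$. If it holds, apply Theorem~\ref{thm:general}. If it fails, then $\lambda_0$ is not isolated in $\Sigma$, and we integrate~\eqref{eq:kappa}. The last sentence follows by comparing $e^{\lambda_0t}p_t(x,x)$ with powers of $t$.
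\end{proof}

Next we show that Theorem~\ref{thm:gapless} cannot be replaced by any universal rate.

\begin{corollary}\label{cor:any}
Let $\eta$ be a finite positive measure on $(0,1]$ that charges every interval $(0,\delta)$, and let $r(t)\triangleq\int e^{-ut}\eta(du)$. There is a drift $a\in C^\infty[0,+\infty)$ such that the diffusion $dX_t=a(X_t)\,dt+dB_t$, killed at $0$, satisfies~\eqref{eq:H}, and $\|\mu_t-\nu\|\sim\kappa\,r(t)$ for all admissible $\mu$.
\end{corollary}

\begin{proof}
The function $\int_0^tr=\int(1-e^{-ut})u^{-1}\eta(du)$ is the Laplace exponent of a subordinator. Hence there is a probability measure $\Pi$ on $[0,+\infty)$ with
\[
\int e^{-ut}\,\Pi(du)=e^{-\int_0^tr},\qquad\int ue^{-ut}\,\Pi(du)=r(t)\,e^{-\int_0^tr}.
\]
Both expressions are $e^{o(t)}$, so $\Pi$ charges every interval $(0,\delta)$.

The Dirichlet operator $-\frac12\frac{d^2}{dx^2}+1$ in $L^2((0,+\infty),2\,dx)$ has spectral measure $k^2dk/\pi$, where $\lambda=1+k^2/2$. Define $\sigma$ by replacing this measure on $[1,2]$ with $\lambda$ times the image of $\Pi$ under $u\mapsto1+u$. By the Gelfand--Levitan theorem (see~\cite{GL} and~\cite[Chapter~2]{Levitan}), a locally finite positive measure that agrees with the former one outside a bounded set is the Dirichlet spectral measure of $-\frac12\frac{d^2}{dx^2}+V$ for some $V\in C^\infty[0,+\infty)$.

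Our operator is bounded below by $1$. It is therefore in the limit-point case at $+\infty$, and $g''=2Vg$ has a square-integrable solution without zeros. Normalize it by $g(0)=1$, and put $a\triangleq g'/g$. Then $ds=g^{-2}dx$ and $dm=2g^2dx$, and $s(+\infty)=+\infty$ because $x^2\le\int_0^xg^2\int_0^xg^{-2}$. The unitary map $f\mapsto gf$ carries $-\G$ to $-\frac12\frac{d^2}{dx^2}+V$ and preserves the normalization of $\psi_\lambda$. So the diffusion has spectral measure $\sigma$. Consequently $\lambda_0=\lambda_1=1$ and $\eps(t)\sim r(t)$, and Theorem~\ref{thm:gapless} applies.
\end{proof}

The choice $\eta(du)=u^{p-1}du$ gives the rate $t^{-p}$ for any $p>0$. Since $r(t)\ge e^{-1}\eta((0,1/t])$, the convergence can also be slower than any prescribed rate.

\section{The formulae for the Shiryaev martingale}\label{sec:shiryaev}

We now make Theorem~\ref{thm:general} explicit for~\eqref{eq:sde}, and uniform in $A$. Here $ds=e^{2/x}dx$ and $m(dx)=2x^{-2}e^{-2/x}dx$. Write $\lambda=1/8-b^2/2$, so that $2b$ is the parameter $\xi$ of~\cite{PMS}. As in~\cite{Linetsky,PMS}, the equation $\G f=-\lambda f$ reduces to Whittaker's equation. For $\Re b>-1/2$ it has the solution
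\[
f_b(x)\triangleq2^{-1/2-b}\,x\,e^{1/x}M_{1,b}(2/x)=x^{1/2-b}F(b,x),
\]
where $F$ is the Kummer series
\begin{equation}\label{eq:F}
F(b,x)=1-\sum_{n\ge1}\frac{1/2-b}{n+2b}\Biggl(\,\prod_{j=0}^{n-2}\frac{b+1/2+j}{2b+1+j}\Biggr)\frac{(2/x)^n}{n!}.
\end{equation}
Letting $x\to+\infty$ shows that the Wronskian $f_bf_{-b}^+-f_b^+f_{-b}$ equals $2b$. Hence, for $|\Re b|<1/2$,
\begin{equation}\label{eq:psi}
\psi_\lambda(y)=\frac{f_b(A)f_{-b}(y)-f_{-b}(A)f_b(y)}{2b},
\end{equation}
and $\nu_\lambda$ has the Lebesgue density
\begin{equation}\label{eq:q}
\frac{\lambda A\,e^{1/A-1/y}}{2by}\left\{M_{1,b}\Bigl(\frac2A\Bigr)M_{1,-b}\Bigl(\frac2y\Bigr)-M_{1,-b}\Bigl(\frac2A\Bigr)M_{1,b}\Bigl(\frac2y\Bigr)\right\},\qquad y>A.
\end{equation}
Here and below, removable singularities are filled in by continuity. For $0<\lambda\le1/8$, \eqref{eq:q} is the function in~\cite[Lemma~3.1]{PMS}.

For $-1/2<b<1/2$, the factor $(1/2-b)/(n+2b)$ in~\eqref{eq:F} is positive and has a negative derivative, while the factors in the product are positive and nonincreasing. So $\partial_bF>0$ and $\partial_xF>0$ in this range. Also $F\to-\infty$ as $b\downarrow-1/2$, and $F\ge1$ for $b\ge1/2$. Thus, for \emph{every} $A>0$, the equation
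\begin{equation}\label{eq:beta}
M_{1,\beta}(2/A)=0
\end{equation}
has exactly one real root $\beta=\beta_A>-1/2$. This root is simple, is less than $1/2$, and is an analytic function of $A$ with negative derivative. It vanishes at $A^*$, which is defined by $M_{1,0}(2/A^*)=0$. For $A<A^*$ it is the root used in~\cite{PMS}. For $A>A^*$ it is negative and gives no eigenvalue, but it still governs the convergence.

We next compute $\sigma$. For $\Re b>0$, the solution $f_b$ is the square-integrable one, so the kernel of $(-\G-\lambda)^{-1}$ is
\[
\psi_\lambda(x\wedge y)\,f_b(x\vee y)/f_b(A).
\]
As $\lambda$ tends to $1/8+k^2/2$, $k>0$, from the upper half-plane, $b\to-ik$. We have $f_{-ik}=\overline{f_{ik}}$, so the Wronskian shows that $f_{ik}(A)\ne0$. By~\eqref{eq:psi}, the imaginary part of the kernel tends to $k\psi_\lambda(x)\psi_\lambda(y)/|f_{ik}(A)|^2$, locally uniformly in $k$. Stieltjes inversion gives $\sigma(d\lambda)=k^2dk/(\pi|f_{ik}(A)|^2)$ on $(1/8,+\infty)$. There is no atom at $1/8$, since the kernel is $O(1/|b|)$ there. Below $1/8$ there is a pole only if $\beta>0$, at $b=\beta$. In that case $f_\beta=-2\beta\psi_\lambda/f_{-\beta}(A)$ by~\eqref{eq:psi}, and the residue gives an atom of mass $-2\beta^2/(f_{-\beta}(A)\,\partial_bf_b(A)|_{b=\beta})$. Hence~\eqref{eq:H} holds, and
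\[
\lambda_0=\lambda_A=1/8-\beta_+^2/2,\qquad\lambda_1=1/8.
\]

To combine the two parts of $\sigma$, put
\begin{equation}\label{eq:D}
D_A(\lambda)\triangleq\frac{f_b(A)}{b-\beta}\cdot\frac{f_{-b}(A)}{-b-\beta}
=\frac{A^2e^{2/A}\,M_{1,b}(2/A)\,M_{1,-b}(2/A)}{2(\beta^2-b^2)}.
\end{equation}
This is even and analytic in $b$ for $|\Re b|<1/2$, and so it is a smooth function of $A>0$ and $\lambda>0$. It is positive, because the two factors are positive for real $b$ and are nonzero complex conjugates for imaginary $b$. The above computation says that
\begin{equation}\label{eq:sigma}
\sigma(d\lambda)=\frac{\rho_\beta(d\lambda)}{D_A(\lambda)},
\qquad
\rho_\beta\triangleq\beta_+\,\delta_{\lambda_A}+\frac{k^2\,dk}{\pi(k^2+\beta^2)},
\end{equation}
where $\lambda=1/8+k^2/2$, $k>0$, in the continuous part. Up to a shift, $\rho_\beta$ is the classical spectral measure of $-\frac12\frac{d^2}{dx^2}$ on a half-line with a Robin boundary condition.

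The Laplace transform of $\rho_\beta$ is explicit. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $z\triangleq\beta\sqrt t$, and put
\[
R_n(t)\triangleq\int(\lambda-\lambda_A)^ne^{-(\lambda-\lambda_A)t}\rho_\beta(d\lambda),\qquad n=0,1.
\]
The standard integral $\int_0^{+\infty}\beta^2(k^2+\beta^2)^{-1}e^{-k^2t/2}dk=\pi|\beta|\,e^{z^2/2}\,\Phi(-|z|)$ gives
\[
R_0(t)=t^{-1/2}\,e^{z_-^2/2}\,\{\phi(z)+z\Phi(z)\}.
\]
Since $R_1=-R_0'$, it follows that
\begin{equation}\label{eq:Hfun}
\frac{R_1(t)}{R_0(t)}=\frac{H(z)}t,
\qquad
H(z)\triangleq\frac{\phi(z)}{2\{\phi(z)+z\Phi(z)\}}-\frac{z_-^2}2.
\end{equation}
The function $H$ is continuous, and it is positive because $R_1>0$. As $z\to-\infty$, we have $\phi(z)+z\Phi(z)=\phi(z)\{z^{-2}-3z^{-4}+O(z^{-6})\}$. Hence
\begin{equation}\label{eq:Hlim}
H(-\infty)=\frac32,\qquad H(0)=\frac12,\qquad H(z)\sim\frac{\phi(z)}{2z}\quad\text{as }z\to+\infty.
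\end{equation}
In particular, $H$ is bounded.

It remains to estimate~\eqref{eq:ratio} uniformly. Let $\mu=\delta_x$, and let $(A,x)$ range over a compact subset of $\{0<A<x\}$. All constants below depend only on this set, and $t\ge1$. Choose $\max|\beta_A|<b_1<b_2<1/2$, and put $\Lambda\triangleq1/8+b_1^2/2$ and $J\triangleq[1/8-b_1^2/2,\Lambda]$. The error terms in~\eqref{eq:ratio} are uniform, by~\eqref{eq:split} and~\eqref{eq:CS}.

By~\eqref{eq:F} and~\eqref{eq:psi}, $|\psi_\lambda(y)|\le Cy^{1/2+b_2}$ for $|b|=b_2$ and $y\ge A$. The maximum principle extends this to $|b|\le b_2$. The bound is $m$-integrable, so Cauchy's estimates show that $\Delta$ is uniformly bounded and uniformly Lipschitz on $J$. The same is true of
\[
G(\lambda)\triangleq\frac{\psi_\lambda(x)}{\lambda D_A(\lambda)},
\]
and $G(\lambda_A)$ is bounded away from zero.

For either sign of $\beta$,
\[
(\lambda-\lambda_A)\,\rho_\beta(d\lambda)=\frac{k^4\,dk}{2\pi(k^2+\beta_-^2)}.
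\]
This has two consequences. First, $e^{-\lambda_At}R_1(t)\ge c\,t^{-5/2}e^{-t/8}$ with $c>0$, so that $e^{-\Lambda t}=O(e^{-\lambda_At}R_1(t)/t)$. This absorbs the error terms in~\eqref{eq:ratio}, and also the contribution of $\lambda>\Lambda$ to $e^{-\lambda_At}R_0$ and $e^{-\lambda_At}R_1$. Second, the mean of $\lambda-1/8=k^2/2$ under the probability density proportional to $k^4e^{-k^2t/2}$ is $5/(2t)$, and the decreasing weight $1/(k^2+\beta_-^2)$ can only lower it. By~\eqref{eq:sigma} and the Lipschitz bounds, the numerator of~\eqref{eq:ratio} is therefore
\[
e^{-\lambda_At}R_1(t)\,\{G(1/8)\,\Delta(1/8)+O(1/t)\}.
\]
Since $H$ is bounded, the denominator is
\[
e^{-\lambda_At}\{G(\lambda_A)R_0(t)+O(R_1(t))\}=e^{-\lambda_At}R_0(t)\,\{G(\lambda_A)+O(1/t)\}.
\]
Dividing and using~\eqref{eq:Hfun}, we obtain the following theorem.

\begin{theorem}\label{thm:shiryaev}
Let $X$ solve~\eqref{eq:sde}. Let $\beta_A$ be the root of~\eqref{eq:beta} in $(-1/2,1/2)$, let $\lambda_A=1/8-(\beta_A)_+^2/2$, and let $\nu_\lambda$ have the density~\eqref{eq:q}. Then, as $t\to+\infty$,
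\begin{equation}\label{eq:main}
\Pr_x(X_t\in\cdot\mid S_A>t)=\nu_{\lambda_A}+\frac{H(\beta_A\sqrt t)}t\,\bigl\{C_A(x)\,\Delta_A+O(1/t)\bigr\}
\end{equation}
in total variation, uniformly for $(A,x)$ in compact subsets of $\{0<A<x\}$. Here $H$ is given by~\eqref{eq:Hfun}. For $A\ge A^*$,
\[
C_A(x)=1,\qquad\Delta_A=\frac{\partial\nu_\lambda}{\partial\lambda}\bigg|_{\lambda=1/8}.
\]
For $A<A^*$, with $\psi_\lambda$ and $D_A$ given by~\eqref{eq:psi} and~\eqref{eq:D},
\[
C_A(x)=\frac{8\lambda_AD_A(\lambda_A)}{D_A(1/8)}\,\frac{\psi_{1/8}(x)}{\psi_{\lambda_A}(x)},
\qquad
\Delta_A=\frac{\nu_{1/8}-\nu_{\lambda_A}}{1/8-\lambda_A}.
\]
\end{theorem}

To state the resulting rates, put $\kappa_A\triangleq\|\Delta_A\|>0$. For $A\ge A^*$, Theorem~\ref{thm:gapless} gives $8/e\le\kappa_A<8$. Let $C_A(\mu)$ be defined as $C_A(x)$ is, with $\hat\mu(\lambda)$ in place of $\psi_\lambda(x)$.

\begin{theorem}\label{thm:rates}
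Let $X$ solve~\eqref{eq:sde}, fix $A>0$, and suppose that $\int\sqrt x\,\log(2+x)\,\mu(dx)<+\infty$. Then
\[
\|\mu_t-\nu_{\lambda_A}\|=
\begin{cases}
\dfrac{3\kappa_A+o(1)}{2t},&A>A^*,\\[3mm]
\dfrac{\kappa_A+o(1)}{2t},&A=A^*,\\[3mm]
\dfrac{|C_A(\mu)|\,\kappa_A+o(1)}{\sqrt{8\pi}\,\beta_A}\;t^{-3/2}e^{-(1/8-\lambda_A)t},&A<A^*.
\end{cases}
\]
If instead $A=A^*+\theta/\sqrt t$, with $\theta\in\mathbb R$ and $x>A^*$ fixed, then
\[
t\,\bigl\|\Pr_x(X_t\in\cdot\mid S_A>t)-\nu_{\lambda_A}\bigr\|\to\kappa_{A^*}H(-\gamma\theta),
\qquad
\gamma\triangleq\frac{\partial_xF(0,A^*)}{\partial_bF(0,A^*)}>0.
\]
\end{theorem}

\begin{proof}
For $b=ik$ with $k$ real and bounded, the numerator of~\eqref{eq:psi} vanishes at $k=0$, and its derivative in $k$ is $O(\sqrt y\,\log(2+y))$. For $A<A^*$, the function $\psi_{\lambda_A}$ is a multiple of $f_{\beta_A}(y)=O(\sqrt y)$. Also $s(y)=O(y)$. So $\mu$ is admissible. By~\eqref{eq:laplace}, \eqref{eq:sigma} and~\eqref{eq:Hfun},
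\[
\eps(t)\sim\frac{8\lambda_AD_A(\lambda_A)}{D_A(1/8)}\,\frac{H(\beta_A\sqrt t)}t.
\]
The first claim now follows from Theorem~\ref{thm:general} and~\eqref{eq:Hlim}.

For the second claim, implicit differentiation gives $\beta_A\sqrt t\to-\gamma\theta$. The constant $C_A(x)=G(1/8)/G(\lambda_A)$ is continuous in $A$. So is $\kappa_A$, by dominated convergence with the bound $Cy^{1/2+b_2}$ used above. It remains to apply~\eqref{eq:main}.
\end{proof}

Numerical summation of~\eqref{eq:F} gives $\gamma\approx0.267$. The factors $3/2$ and $1/2$ are the exponents in the decay of $R_0(t)$, which has order $t^{-3/2}$ for $A>A^*$ and $t^{-1/2}$ for $A=A^*$. Such a change of exponent at a threshold resonance is familiar for Schr\"odinger operators and for homopolymer models; see, e.g.,~\cite{JK,CKMV}.

We close with two remarks on the case $A\ge A^*$, both about the family of quasi-stationary distributions $\nu_\lambda$, $0<\lambda<1/8$, noted at the end of~\cite{PMS}. First, the power $\sqrt x$ in Theorem~\ref{thm:rates} cannot be replaced by a smaller power. Indeed, $\mu=\nu_\lambda$ has finite moments of all orders below $1/2-b$, where $b>0$ is arbitrarily small, and yet $\mu_t=\nu_\lambda\ne\nu_{1/8}$ for all $t$. Second, \eqref{eq:main} and Taylor's formula give
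\[
\Pr_x(X_t\in\cdot\mid S_A>t)=\nu_{1/8+H(\beta_A\sqrt t)/t}+O(t^{-2}).
\]
Thus the formula for that family, continued slightly past $\lambda=1/8$, where it is no longer a probability density, approximates the conditional law one order better than the limit does.

\end{document}
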